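# How Fast Can Sigmoid Clipping Adapt? Thresholds for the Slope Learning Rate in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sigmoid (AdaSig) clipping tunes a saturation slope during private training by following the sign of a noisy hypergradient. Its convergence guarantee over $T$ iterations requires a slope learning rate $\lambda_\alpha=O(1/T)$. We determine how far this requirement can be relaxed. Let $d$ be the dimension, and let $n\asymp N\epsilon/\sqrt{\log(1/\delta)}$ for $N$ samples and privacy budget $(\epsilon,\delta)$. We consider smooth Lipschitz losses with symmetric gradient noise, $T\ge n^2/d$, batch size at least $n/\sqrt d$, and the model learning rate of the original analysis.

With $M=\min\{T,n+\sqrt T\}$, the rate $\sqrt d/n$ continues to hold in probability when $\lambda_\alpha M$ is small. This is optimal up to a factor $\log\log(nT)$ when $d$ and $n/(\sqrt d\log^2(nT))$ are large: beyond that factor, the gradient of a convex loss stays bounded away from zero over the second half of training, with constant probability. For every fixed coercive problem in dimension $d\ge2$ with bounded noise density, the mean squared gradient vanishes if and only if $\lambda_\alpha=o(\log n/\sqrt T)$. If the loss is also convex with a unique minimizer, $T\gg n^2$, and $\lambda_\alpha$ is constant, the final model has an explicit non-degenerate limit governed by the arcsine law.

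## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) clips each sample gradient and adds Gaussian noise to the sum [2]. Moradi Kalarde, Bereyhi, Liang and Dong [1] clip with a sigmoid of slope $\alpha$. A small slope preserves the direction of the batch gradient but shrinks it, and a large slope does the reverse. Their algorithm, DP-SGD-AdaSig, multiplies $\alpha$ by $e^{\pm\lambda_\alpha}$ in each iteration, according to a private estimate of the loss derivative.

The convergence theorem of [1] assumes $\lambda_\alpha=k/T$. The slope then stays within a factor $e^k$ of its initial value whatever signs occur, and this is all that the proof uses about the update. The resulting constant is doubly exponential in $k$. One might expect that analyzing the signs would improve this constant and allow the slope to move much further.

We carry out this analysis under the assumptions of Section 3, which include symmetric noise and lower bounds on the run length and batch size. Our contributions are as follows.

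- **A larger safe range.** The rate of [1] holds in probability for $\lambda_\alpha\lesssim1/M$, where $M=\min\{T,n+\sqrt T\}$. For $T\ge n^2$, this enlarges the range by a factor of order $\sqrt T$ (Theorem 4.1).
- **A nearly matching lower bound.** For large $d$ and $n\gtrsim\sqrt d\log^2(nT)$, one convex problem defeats every $\lambda_\alpha\gtrsim\log\log(nT)/M$ with constant probability. On non-convex problems, lowering the model learning rate does not help (Theorem 4.2). The double exponential in [1] is therefore necessary (Corollary 4.3).
- **An exact threshold on fixed problems.** For coercive losses with bounded noise density and $d\ge2$, the mean squared gradient vanishes exactly when $\lambda_\alpha=o(\log n/\sqrt T)$ (Theorem 5.2). For convex losses with a unique minimizer and $T\gg n^2$, we find the limiting law of the final model above this threshold (Theorem 5.3).

The main idea is that a bias in the signs costs descent of the loss. At moderate slopes, privacy noise limits the total bias to $O(n)$, regardless of $T$ and $d$. The signs also fluctuate on the scale $\sqrt T$. Together with the trivial bound $T$, this gives $M$.

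## 2 Related Work

**Clipping under symmetric noise.** Chen et al. [3] showed that clipped gradients are descent directions on average when the noise is symmetric. The analyses of Auto-S [4] and AdaSig [1] rest on this idea, and so does ours. The non-convergence examples for fixed clipping [5] and quantile clipping [6] use skewed noise. In our setting, keeping the slope fixed attains the rate of [1], so the failures are caused by adaptation.

**Adaptive clipping.** Andrew et al. [7] track a quantile of the gradient norms. Galli et al. [8] introduced the exponential sign-hypergradient update for the hard clipping threshold, supported by a privacy analysis and experiments. To our knowledge, Theorem 7.5 of [1] is the best convergence guarantee for AdaSig, and no lower bound in terms of $\lambda_\alpha$ has been published.

**Adaptive step sizes.** Plakhov and Cruz [9] study multiplicative sign updates of a scalar step size through the drift of its logarithm, a viewpoint that we share. Zhang et al. [10] show that step-size adaptation from in-sample feedback can fail. A slope behaves differently from a step size: as it tends to zero, the signal disappears but the privacy noise remains.

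## 3 Preliminaries

### 3.1 DP-SGD-AdaSig

The clipping map and its logarithmic derivative are
$$\phi_\alpha(v)=\tanh\Big(\frac{\alpha\|v\|}2\Big)\frac v{\|v\|},\qquad \rho_\alpha(v)=\alpha\,\partial_\alpha\phi_\alpha(v),$$
both equal to zero at $v=0$. Iteration $t$ draws a Poisson batch $\mathcal B_t$ of expected size $B$, with sample gradients $g_{i,t}$, and forms
$$u_t=\frac1B\sum_{i\in\mathcal B_t}\phi_{\alpha_t}(g_{i,t}),\qquad w_t=\frac1B\sum_{i\in\mathcal B_t}\rho_{\alpha_t}(g_{i,t}).$$
With independent standard Gaussian vectors $Z_t,Z_t'\in\mathbb R^d$, the algorithm of [1] reads
$$\theta_{t+1}=\theta_t-\lambda(u_t+\tau Z_t),\qquad \alpha_{t+1}=\alpha_te^{\lambda_\alpha\xi_t},$$
$$\xi_0=0,\qquad \xi_t=\operatorname{sign}\langle u_t+\tau Z_t,\;w_{t-1}+\omega\tau Z'_{t-1}\rangle\quad(t\ge1).$$
In terms of the privacy calibration constants $\nu_s,\nu_r$ of [1],
$$n=\frac{N\epsilon}{\nu_s\sqrt{\log(1/\delta)}},\qquad \tau=\frac{\sqrt T}n,\qquad \omega=0.448\,\frac{\nu_r}{\nu_s}.$$
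Privacy does not depend on $\lambda$ or $\lambda_\alpha$. For the population loss $L$, we write
$$g_t=\nabla L(\theta_t),\qquad \mathcal E=\frac1T\sum_{t<T}\|g_t\|^2,\qquad R=\frac{\sqrt d}n .$$

### 3.2 Assumptions

**Assumption 3.1.** $L$ is $\beta$-smooth, $\|\nabla L\|\le r$, and $D=L(\theta_0)-\inf L\in(0,\infty)$.

**Assumption 3.2.** Given the past and the batch, the $g_{i,t}$ are independent copies of $g_t+\Delta$ with $\Delta\sim P_{\theta_t}$. Each $P_\theta$ is symmetric about zero and satisfies $P_\theta\{\|\Delta\|\le r\}\ge1/2$.

**Assumption 3.3.** $R\le1$, $T\ge R^{-2}$, and $B\ge R^{-1}$.

The first two assumptions follow the model of [1], with its probability weight bounded below by $1/2$. The condition on $T$ selects the regime where its bound has order $R$. The condition on $B$ is an addition of ours.

Except in Theorem 4.2(b), we use the learning rate prescribed in [1]:
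$$\lambda^2=\frac{D}{\beta T(1+d\tau^2/2)}.\tag{1}$$
Positive constants $c,C$ may change between occurrences. They depend only on $(\beta,D,r,\alpha_0,\omega)$ unless stated otherwise. For $\lambda_\alpha=k/T$, Theorem 7.5 of [1] gives
$$\mathbb E\,\mathcal E\le Ce^k\cosh(\alpha_0re^k)\,R.\tag{2}$$

## 4 Worst-Case Convergence Analysis

Recall that $M=\min\{T,n+\sqrt T\}$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $\eta\in(0,1)$, and suppose $\lambda_\alpha\le c\eta/M$. With probability at least $1-\eta$,*
$$\mathcal E\le CR/\eta\qquad\text{and}\qquad \max_{t\le T}|\log(\alpha_t/\alpha_0)|\le1 .$$

*Proof.* See Appendix B. ∎

**Theorem 4.2.** *There is $C_0=C_0(\alpha_0,\omega)$ with the following property. Suppose that Assumption 3.3 holds and*
$$d\ge C_0,\qquad R\le\frac1{C_0\log^2(nT)},\qquad \lambda_\alpha\ge\frac{C_0\log\log(nT)}M.\tag{3}$$
*Then there are problems, not depending on $\lambda_\alpha$, that satisfy Assumptions 3.1–3.2 with $\beta=r=1$ and $\|\Delta\|\le1$, as follows.*

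*(a) There is a problem with convex $L$ and $D=\log2$ on which, with probability at least $1/250$, $\|g_t\|\ge1/8$ for all $T/2\le t\le T$.*

*(b) For every model learning rate smaller than that in (a), there is a problem with $D\le2$ on which, with probability at least $1/250$, $\|g_t\|\ge c$ for all $3T/4\le t\le T$. Here $c$ is absolute.*

*Proof.* See Appendix C. ∎

The construction starts with a gentle noise-free descent, on which the update correctly raises the slope. The iterates then enter a region with two-point noise. There the saturated sample gradients nearly cancel, and the derivative that should lower the slope is exponentially small.

Taking $\eta=1/500$ shows that the range in Theorem 4.1 is optimal up to $\log\log(nT)$. Within that range the slope changes by at most a constant factor, even when a much larger slope would be useful.

**Corollary 4.3.** *Fix $\beta=r=1$, $D=\log2$, $\alpha_0$ and $\omega$. Suppose that $\mathbb E\,\mathcal E\le\tilde G(k)R$ whenever Assumptions 3.1–3.3 hold and $\lambda_\alpha=k/T$. Then $\tilde G(k)\ge\exp(e^{ck})$ for all large $k$, matching the form of (2).*

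*Proof.* Take $d=T=B=n=\lfloor\exp(e^{k/C_0}/2)\rfloor$. Then $R=n^{-1/2}$, $M=T$, and (3) holds for large $k$. Theorem 4.2(a) gives $\tilde G(k)\ge c\sqrt n$. ∎

## 5 Convergence Analysis for a Fixed Problem

We next show that failure needs no special construction once $\lambda_\alpha$ is somewhat larger. Fix the problem, including $d$ and $\theta_0$, and fix $\alpha_0$ and $\omega$. Let $n\to\infty$, with $T$, $B$ and $\lambda_\alpha$ depending on $n$.

**Assumption 5.1.** $d\ge2$, the sublevel sets of $L$ are bounded, and the laws $P_\theta$ have uniformly bounded densities.

**Theorem 5.2.** *Under Assumptions 3.1–3.3 and 5.1,*
$$\mathbb E\,\mathcal E\to0\quad\Longleftrightarrow\quad\frac{\lambda_\alpha\sqrt T}{\log n}\to0 .$$
*In that case, $\Pr\{\mathcal E\le n^{-1+\eta}\}\to1$ for every $\eta>0$.*

**Theorem 5.3.** *Under the same assumptions, suppose that $L$ is convex with a unique minimizer $\theta^*$, that $T/n^2\to\infty$, and that $\lambda_\alpha\sqrt T/\log n\to a\in(0,\infty]$. Then*
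$$\theta_T\Rightarrow\theta^*+\sqrt{\frac{2DA}{\beta d}}\;Z,\qquad A=1-\sup\{s\le1:W_s\ge-1/a\},$$
*where $W$ is a standard Brownian motion and $Z\sim\mathcal N(0,I_d)$ is independent of $W$.*

*Proof of Theorems 5.2 and 5.3.* See Appendix D. ∎

**Remark 5.4.** Every constant $\lambda_\alpha>0$ gives $a=\infty$. By Lévy's arcsine law [12], $A$ is then zero with probability $1/2$ and arcsine distributed otherwise. Thus, in the limit, half of all runs end with a positive fraction of iterations that only add noise. The limiting law has mean squared distance $D/(2\beta)$ from $\theta^*$, whatever the gradient noise.

## 6 Conclusion and Limitations

We located the largest safe slope learning rate of AdaSig, up to a double logarithm in the worst case and exactly in the setting of Theorem 5.2.

Theorem 4.1 holds in probability, whereas (2) holds in expectation. The lower bounds concern the average and last iterates, not the best iterate. We do not treat short runs or small batches, and Theorem 5.3 leaves $T\asymp n^2$ open. The results also concern the update as published. Clamping the slope to a fixed compact subinterval of $(0,\infty)$ restores the rate by Lemmas A.2 and A.3, but restricts adaptation in advance. Finally, the results are compatible with the experiments of [1], where $\lambda_\alpha\sqrt T$ is about $0.7$ on MNIST and $0.3$ on CIFAR-10.

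## References

[1] F. Moradi Kalarde, A. Bereyhi, B. Liang, M. Dong. Adaptive sigmoid clipping for balancing the direction–magnitude mismatch trade-off in differentially private learning. NeurIPS, 2025.

[2] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[3] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.

[4] Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. NeurIPS, 2023.

[5] A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML, 2023.

[6] E. Shulgin, P. Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916.

[7] G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.

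[8] F. Galli, C. Palamidessi, T. Cucinotta. Online sensitivity optimization in differentially private learning. AAAI, 2024.

[9] A. Plakhov, P. Cruz. A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434.

[10] W. Zhang, W. Gao, Y. Ye, M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751.

[11] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[12] P. Mörters, Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

# Appendix

Appendix A collects the lemmas shared by all proofs. Appendices B and C prove the worst-case upper and lower bounds, and Appendix D treats fixed problems.

## A Preliminary Lemmas

Let $\mathcal F_t$ be generated by the batches, sample gradients and $Z_j$ for $j<t$, and by $Z'_j$ for $j<t-1$. Let $\mathcal G_t$ also include batch $t$ and its gradients. Then $\theta_t$ and $\alpha_t$ are $\mathcal F_t$-measurable, while $(Z_t,Z'_{t-1})$ is independent of $\mathcal G_t$. Define
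$$m_t=\mathbb E[u_t|\mathcal F_t],\quad m'_t=\mathbb E[w_t|\mathcal F_t],\quad h_t=\langle g_t,m_t\rangle,\quad \mu_t=\mathbb E[\xi_t|\mathcal G_t],$$
$$S_t=\sum_{j<t}\xi_j,\qquad X_t=S_t-\sum_{j<t}\mu_j .$$
Thus $\alpha_t=\alpha_0e^{\lambda_\alpha S_t}$, and $X$ is a martingale with $\mathbb EX_T^2\le T$.

Each of $Bu_t$ and $Bw_t$ is a sum of $N$ conditionally independent vectors with second moments at most $B/N$. Hence
$$\mathbb E[\|u_t-m_t\|^2|\mathcal F_t]\le1/B,\qquad \mathbb E[\|w_t-m_t'\|^2|\mathcal F_t]\le1/B.\tag{4}$$
Since $d\tau^2=TR^2\ge1$, the choice (1) gives
$$(\lambda TR)^2=\lambda^2\tau^2dT\in\Big[\frac{2D}{3\beta},\frac{2D}\beta\Big].\tag{5}$$
We also write $\Lambda=1/(\tau^2\sqrt d)=n/(TR)$.

**Lemma A.1.** *For independent standard Gaussians $Z,Z'$, let $K(x,y)=\mathbb E\operatorname{sign}\langle x+Z,y+Z'\rangle$. Then $K(x,y)$ has the sign of $\langle x,y\rangle$, and*
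$$|K(x,y)|\le 2|\langle x,y\rangle|/\sqrt{\pi d}.$$
*If $\|x\|^2+\|y\|^2\le\Gamma d$, then $|K(x,y)|\ge c_\Gamma\min\{1,|\langle x,y\rangle|/\sqrt d\}$.*

*Proof.* As $K$ is odd in $y$, assume $\langle x,y\rangle\ge0$. We use the classical representation
$$2\langle x+Z,y+Z'\rangle=Q_+-Q_-,\qquad Q_\pm=\tfrac12\|x\pm y+Z\pm Z'\|^2 .$$
The $Q_\pm$ are independent $\chi_d^2$ variables with noncentralities $\nu_\pm=\|x\pm y\|^2/2$, and $\nu_+-\nu_-=2\langle x,y\rangle$.

The law with noncentrality $\nu$ is a mixture of central $\chi^2_k$ laws, with $(k-d)/2\sim\mathrm{Poisson}(\nu/2)$. The central densities $p_k$ satisfy $\Pr\{\chi^2_{k+2}>s\}-\Pr\{\chi_k^2>s\}=2p_{k+2}(s)$. Differentiating the mixture in $\nu$ gives
$$K(x,y)=2\int_{\nu_-}^{\nu_+}\mathbb E\,p_{k+2}(Q_-)\,d\nu,\tag{6}$$
with $k$ independent of $Q_-$. By Stirling's formula, $\max p_{k+2}=p_{k+2}(k)$ lies between $c/\sqrt k$ and $1/(2\sqrt{\pi k})$. This proves the first two claims.

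For the last claim, the inequality $\log z\ge1-1/z$ gives
$$p_{k+2}(s)\ge p_{k+2}(k)\,e^{-(s-k)^2/(2s)}.$$
For $\nu\in[\nu_-,\nu_-+\sqrt d]$, both $\mathbb Ek$ and $\mathbb E(Q_--k)^2$ are at most $C_\Gamma d$. Also $\Pr\{Q_-\ge cd\}\ge3/4$ for a small absolute $c$. Therefore, with probability at least $1/2$, we have $k\le C_\Gamma d$, $(Q_--k)^2\le C_\Gamma d$ and $Q_-\ge cd$. The integrand in (6) is thus at least $c_\Gamma/\sqrt d$ on this interval. ∎

For $t\ge1$ we have $\mu_t=K(u_t/\tau,w_{t-1}/(\omega\tau))$, so
$$|\mu_t|\le C\Lambda\|u_t\|\,\|w_{t-1}\|.\tag{7}$$

**Lemma A.2.** *Under Assumptions 3.1–3.2,*
$$\|m_t\|+\|m_t'\|\le C\alpha_t\|g_t\|,\qquad h_t\ge\frac{\alpha_t\|g_t\|^2}{4\cosh^2(\alpha_tr)}.\tag{8}$$
*If Assumption 5.1 also holds, then, with constants depending on the problem,*
$$h_t\ge c\min\{\alpha_t,1\}\|g_t\|^2,\qquad \|m_t\|^2+\|m'_t\|^2\le Ch_t.\tag{9}$$

*Proof.* We omit $t$. Symmetry gives $\mathbb E\phi_\alpha(\Delta)=0$, so
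$$m=\int_0^1\mathbb E[\nabla\phi_\alpha(\Delta+zg)]\,g\,dz,$$
and likewise for $m'$ with $\rho_\alpha$. Put $s=\alpha\|v\|/2$. The two maps have the form $f(s)v/\|v\|$, with $f(s)=\tanh s$ and $f(s)=s\operatorname{sech}^2s$, respectively. Their Jacobians have radial eigenvalue $\alpha f'(s)/2$ and tangential eigenvalue $\alpha f(s)/(2s)$. Hence both have norm at most $C\min\{\alpha,1/\|v\|\}$, and $\nabla\phi_\alpha(v)\succeq\frac\alpha2\operatorname{sech}^2(s)I$. On the event $\|\Delta\|\le r$ we have $\|\Delta+zg\|\le2r$, which proves (8).

Under Assumption 5.1, $\mathbb E\|\Delta+v\|^{-1}\le C$ uniformly in $v$. Thus $\|m\|+\|m'\|\le C\min\{\alpha,1\}\|g\|$. The density bound also gives a constant $\varrho>0$ such that, with probability at least $1/4$, $\|\Delta\|\le r$ and $\Delta$ is at distance at least $\varrho$ from the line $\mathbb Rg$. On this event, the tangential eigenvalue gives
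$$\langle g,\nabla\phi_\alpha(\Delta+zg)g\rangle\ge\frac{\tanh(\alpha r)}{2r}\Big(\frac\varrho{2r}\Big)^2\|g\|^2 .$$
Both parts of (9) follow. ∎

**Lemma A.3.** *Under Assumptions 3.1–3.3, $\sum_{t<T}\mathbb Eh_t\le CTR$ for any adapted sequence of slopes.*

*Proof.* This is the descent argument of [1, Lemma E.1]. Smoothness and $\mathbb E\|u_t\|^2\le2$ give
$$\lambda\sum_{t<T}\mathbb Eh_t\le D+\tfrac12\beta\lambda^2T(2+d\tau^2)=2D.$$
Now apply (5). ∎

## B Proof of Theorem 4.1

Let $t_*$ be the first $t\le T$ with $\lambda_\alpha|S_t|>1$, and let $t_*=T$ if there is none. For $t<t_*$, (8) gives $\|g_t\|^2+\|m_t\|^2+\|m'_t\|^2\le Ch_t$. Therefore
$$\mathbb E\sum_{t<t_*}|\mu_t|\overset{(a)}\le C\Lambda\,\mathbb E\sum_{t<t_*}\big(\|u_t\|^2+\|w_t\|^2\big)\overset{(b)}\le C\Lambda\Big(\sum_{t<T}\mathbb Eh_t+\frac TB\Big)\overset{(c)}\le Cn,\tag{10}$$
where (a) uses (7), (b) uses (4) and $h_t\ge0$, and (c) uses Lemma A.3 and $1/B\le R$.

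Since $\mathbb E|X_{t_*}|\le\sqrt T$ and $|S_{t_*}|\le T$, we obtain $\mathbb E|S_{t_*}|\le CM$. Markov's inequality gives $\Pr\{\lambda_\alpha|S_{t_*}|>1\}\le\eta/2$. Outside this event the slope never leaves $[\alpha_0/e,e\alpha_0]$, and $\mathcal E\le CT^{-1}\sum_th_t$. Lemma A.3 and a second use of Markov's inequality finish the proof. ∎

## C Proof of Theorem 4.2

Constants in this appendix depend only on $(\alpha_0,\omega)$, and $C_0$ is chosen last. By (3) and Assumption 3.3, $T$ is large and $\log(nT)\le T^{1/4}$.

### C.1 Construction

Let $\lambda_*$ be the rate (1) for $\beta=1$ and $D=\log2$. Write $\lambda=\kappa\lambda_*$ with $0<\kappa\le1$, where $\kappa=1$ in part (a). By (5), $V=(\lambda_*TR)^2\in[0.46,1.39]$, so $\lambda\le1.2\kappa/(TR)$. Set
$$\gamma=\sqrt{R/1000},\qquad\bar\alpha=70\log(nT).$$
For large $C_0$, we have $\bar\alpha>\alpha_0$, $\gamma\bar\alpha\le1$ and $\lambda\bar\alpha\le1$.

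Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and start at $\theta_0=0$. For a uniform sign $z$, the sample loss is
$$\ell(x,y;z)=\log(1+e^{-\gamma x})+f(\|y\|)+z\,(\|y\|-s_0)_+ ,$$
where $f(0)=0$ and

- in part (a), $s_0=1/4$ and $f'(s)=\min\{(s-1/4)_+,\,1/8\}$;
- in part (b), $s_0=1$ and $f'(s)=-\min\{(s-\kappa/4)_+,\,1/8,\,(5-s)_+\}$.

The last term has mean zero, and we set its gradient to zero at $\|y\|=s_0$. Since $f'$ is 1-Lipschitz and $|f'(s)|\le\min\{s,1/8\}$, the population loss is 1-smooth and 1-Lipschitz. In (a) it is convex with $D=\log2$, and in (b) it has $D\le2$. A separate problem for very small $\lambda$ appears at the end of C.3.

Let $\hat y=y/\|y\|$, with $\hat y=0$ at the origin, and let a superscript $y$ denote the $y$-component of a vector. Call iteration $t$ *flat* if $\|y_t\|\le\kappa/4$, and *noisy* if $\|y_t\|>s_0$.

At a non-noisy iteration, all sample gradients equal $g_t$. At a noisy one, their $y$-components are $(f'\pm1)\hat y_t$ and their $x$-components have size at most $\gamma$. After normalization, the $y$-components lie within $\gamma^2$ of $\pm\hat y_t$. Hence, if $t$ is noisy and $\alpha_t\ge\bar\alpha$,
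$$\lambda T\|m_t^y\|\le\lambda T\big(\gamma^2+2e^{-7\bar\alpha/8}\big)\le\kappa/500.\tag{11}$$

### C.2 Growth of the Slope

For $t\ge1$, draw $U_t$ uniformly from $[0,(1+\mu_t)/2]$ if $\xi_t=1$, and from the rest of $[0,1]$ otherwise. Include $U_t$ in $\mathcal F_{t+1}$. Then $U_t$ is uniform and independent of $\mathcal G_t$. Let $\zeta_t=1$ if $U_t\le1/2$, and $\zeta_t=-1$ otherwise. The sums $\Pi_t=\sum_{1\le j<t}\zeta_j$ form a simple random walk.

Put $(x_t^\circ,y_t^\circ)=-\lambda\tau\sum_{j<t}Z_j$. Let $e_t=u_t^y-m_t^y$ at noisy iterations, and $e_t=0$ otherwise. Let $\mathcal A$ be the event that, throughout the run:

1. $B/2\le|\mathcal B_t|\le2B$.
2. $|x_t^\circ|\le1$ and $\|y_t^\circ\|\le1.2$. Moreover, $\|y_t^\circ\|\le0.2\kappa$ for $t\le T/50$, and $\|y_t^\circ\|\ge0.45\kappa$ for $t\ge T/2$.
3. The quantities $\lambda\tau\|Z_t\|$, $\lambda\|\sum_{j<t}e_j\|$ and $\lambda|\sum_{j<t}\langle\hat y_j,e_j+\tau Z_j^y\rangle|$ are at most $\kappa/1000$.
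4. $U_t\notin[1/2-T^{-2},1/2]$.

Increasing $C_0$ makes $\Pr(\mathcal A^c)$ arbitrarily small. Item 1 fails with probability at most $2Te^{-B/8}$, and item 4 with probability at most $1/T$. For item 2, apply Doob's inequality to the martingales $x_t^\circ$ and $\|y_t^\circ\|^2/\kappa^2-V(1-1/d)t/T$, whose variances are $O(1/d)$. In item 3, fourth moments and a union bound give failure probability $O(1/T)$ for the first quantity. Doob's inequality handles the other two, whose second moments are $O(\kappa^2(R+1/d))$.

**Lemma C.1.** *On $\mathcal A$, every iteration $t\le T/50$ is flat. Moreover, $\xi_t\ge\zeta_t$ whenever $t-1$ is flat or $\alpha_{t-1}\ge\bar\alpha$.*

*Proof.* We have $y_t=y_t^\circ$ up to and including the first non-flat iteration, so item 2 gives the first claim. By item 4, the second claim follows once $\mu_t\ge-T^{-2}$.

If $t-1$ is flat, then $w_{t-1}$ points along the negative $x$-axis. Every sample gradient has a negative $x$-component, so $\mu_t\ge0$ by Lemma A.1.

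If $\alpha_{t-1}\ge\bar\alpha$ and all sample gradients at $t-1$ have norm at least $1/8$, then $\|w_{t-1}\|\le8e^{-\bar\alpha/16}\le8(nT)^{-4}$. By (7), $|\mu_t|\le T^{-2}$.

The remaining case is problem (b) with $\kappa/4<\|y_{t-1}\|<3/8$. Here $y$ moves outward by at most $2\lambda$ and receives noise of norm at most $\kappa/1000$. So $t$ is not noisy and $\langle y_t,y_{t-1}\rangle>0$. It follows that $\langle g_t,g_{t-1}\rangle\ge0$, and hence $\mu_t\ge0$. ∎

**Lemma C.2.** *Let $H=\lceil\log(\bar\alpha/\alpha_0)/\lambda_\alpha\rceil$, $t_*=\inf\{t:S_t=H\}$ and $T_0=\lfloor T/100\rfloor$. Then $\Pr\{t_*\le T_0\}\ge0.15$.*

*Proof.* On $\mathcal A$, Lemma C.1 gives $S_t\ge\Pi_t$ for $t\le T_0$. If $H\le\sqrt{T_0}$, the claim follows from the central limit theorem, since a standard Gaussian exceeds 1 with probability above $0.158$.

Assume now that $H>\sqrt{T_0}$, and let $\mu_*=\min\{1,n/T\}$. By (3), $H\le CM/C_0$. Since $M\le\mu_*T+\sqrt T$, we obtain
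$$\sqrt{T_0}<H\le\frac{C\mu_*T}{C_0},\qquad\lambda_\alpha\le\frac{C\log(\bar\alpha/\alpha_0)}{\sqrt T}\le1.\tag{12}$$

We work on $\mathcal A$, at times $t<\min\{t_*,T_0\}$. Define $J_t=e^{\gamma(x_t-x_t^\circ)}$ and $v_t=\alpha_t/J_t$. The sequence $J_t$ increases from 1, and $\|g_t\|\asymp\gamma/J_t$. As $\alpha_t\gamma\le1$, both $\|u_t\|$ and $\|w_t\|$ have order $\gamma v_t$. All these vectors point in the same direction, and $v_{t-1}\ge v_t/e$. The lower bound of Lemma A.1 applies because $d\tau^2\ge1$. Therefore
$$\mu_t\ge c\min\{1,\mu_*v_t^2\}\quad(t\ge1),\qquad\log\frac{J_{t+1}}{J_t}=\gamma\lambda\|u_t\|\le\frac{Cv_t}T.\tag{13}$$

*Case 1: $\mu_*\bar\alpha\le1$.* Then $\mu_*v_t\le1$, so $\mu_t\ge c\mu_*\min\{v_t,v_t^2\}$. Lévy's arcsine law gives
$$\Pr\{W>0\text{ on }[s,1]\}=\pi^{-1}\arcsin\sqrt s.\tag{14}$$
By Donsker's theorem, $\Pi_t\ge0$ throughout $[T_0/2,T_0]$ with probability at least $0.24$. Suppose that this happens and that $t_*>T_0$.

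If $\sum_{t<T_0}v_t\ge2T$, we use $\min\{v,v^2\}\ge v-1$. Otherwise (13) gives $J_{T_0}\le C$, so $v_t\ge c$ on $[T_0/2,T_0)$. In both situations, $\sum_{t<T_0}\mu_t\ge c\mu_*T$. By (12),
$$X_{T_0}\le H-c\mu_*T\le-cC_0\sqrt T .$$
This has probability $O(C_0^{-2})$ by Chebyshev's inequality, which proves the claim.

*Case 2: $\mu_*\bar\alpha>1$.* From (13), $J_{t+1}\le J_t+C\alpha_t/T$, so $J_t\le C\max_{j\le t}\alpha_j$. Consequently,
$$S_t\ge\max_{j\le t}S_j-1/\lambda_\alpha\quad\Longrightarrow\quad\mu_t\ge b,\tag{15}$$
where $b=c\mu_*\le1/2$. Let $\Pi^b$ be the $\pm1$ walk that steps up exactly when $U_t\le(1+b)/2$. The gambler's ruin formula and a union bound show that it falls more than $1/\lambda_\alpha$ below an earlier value with probability at most $Te^{-2b/\lambda_\alpha}$. This is arbitrarily small, since $b/\lambda_\alpha\ge cT^{1/4}/\log T$ by (12).

If no such fall occurs, induction using (15) shows that each step of $S$ is at least the corresponding step of $\Pi^b$, up to time $\min\{t_*,T_0\}$. Finally, (12) and Chebyshev's inequality give $\Pi^b_{T_0}\ge bT_0/2\ge H$ with probability $1-O(C_0^{-2})$. ∎

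### C.3 Completing the Proof

Given $t_*\le T_0$, the later increments of $\Pi$ are independent fair signs. By (14) with $s=1/100$, we have $\Pi_t\ge\Pi_{t_*}$ throughout $[T/50,T]$ with conditional probability at least $0.03$. Together with Lemma C.2, these events and $\mathcal A$ hold with probability at least $1/250$. We work on their intersection.

Induction using Lemma C.1 gives $\xi_t\ge\zeta_t$ for all $t\ge1$. Indeed, either $t-1\le T/50$ and that iteration is flat, or $S_{t-1}\ge H+\Pi_{t-1}-\Pi_{t_*}\ge H$. Hence $\alpha_t\ge\bar\alpha$ for all $t\ge T/50$, and (11) holds at every noisy iteration.

**Part (a).** Every iteration is flat or noisy. By (11) and item 3, $\|y_t-y_t^\circ\|\le0.003$. For $t\ge T/2$, this gives $\|y_t\|\ge3/8$, so $\|g_t\|\ge1/8$.

**Part (b).** First assume $\lambda T\ge C_1$, for a large absolute constant $C_1$. Let $p_t=\lambda\|u_t^y\|$ be the outward displacement at a non-noisy iteration, and let $p_t=0$ otherwise. Summing $\|y_{j+1}\|\ge\langle\hat y_j,y_{j+1}\rangle$, and using (11) and item 3, yields
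$$\|y_t\|\ge\|y_s\|+\sum_{j=s}^{t-1}p_j-\frac\kappa{100}\qquad(s\le t).\tag{16}$$

Some $s\le\lceil T/2\rceil$ has $\|y_s\|\ge0.3\kappa$. Otherwise no iteration up to that time is noisy, and (16), started at the first non-flat iteration, bounds the total outward displacement by $0.06\kappa$. Item 2 would then give $\|y_{\lceil T/2\rceil}\|\ge0.39\kappa$, a contradiction.

For $t\ge s$, (16) gives $\|y_t\|\ge\kappa/4+a_t$, where $a_t=0.04\kappa+\sum_{j=s}^{t-1}p_j$. Until a noisy iteration occurs, $|f'(\|y_t\|)|\ge\min\{a_t,1/8\}$ and $\|g_t\|\le|f'|+1/\bar\alpha$. Thus
$$a_{t+1}-a_t\ge\frac\lambda2\tanh\Big(\frac{\bar\alpha\|g_t\|}2\Big)\frac{|f'|}{\|g_t\|}\ge c\lambda\min\{1,\bar\alpha a_t\},$$
with an absolute $c$. Since $\kappa\ge\lambda TR/1.2\ge1/n$, a noisy iteration occurs within
$$O\Big(\frac{\log(25/\kappa)}{\lambda\bar\alpha}+\frac1\lambda\Big)=O(1/\lambda)$$
further steps. For large $C_1$, this is before time $3T/4$.

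From then on, $\|y_t\|\ge0.99$ by (16). Comparing with the most recent non-noisy iteration gives $\|y_t\|\le1+2\lambda+2.4+0.01\le4$. On this range $|f'|=1/8$, so $\|g_t\|\ge1/8$.

If $\lambda T<C_1$, use instead a noise-free loss of $x$ alone. Let its derivative equal $-1/(2C_1+2)$ on $|x|\le2C_1+1$ and taper linearly to zero over the adjacent unit intervals. Then $D\le1$. Items 1 and 2 give $|x_t|\le2\lambda T+1$, so $\|g_t\|=1/(2C_1+2)$ throughout. ∎

## D Proofs for a Fixed Problem

Constants may now depend on the problem. Note that $R\asymp1/n$ and $n\le C\sqrt T$. We view processes as functions of $t/T\in[0,1]$ by linear interpolation.

### D.1 Preliminaries

Let $F_t=L(\theta_t)-\inf L$, and define the martingale
$$Y_t=-\lambda\sum_{j<t}\langle g_j,u_j-m_j+\tau Z_j\rangle .$$

**Lemma D.1.** *Under Assumptions 3.1–3.3 and 5.1, $\mathbb E\sum_{t<T}|\mu_t|\le Cn$. The process $T^{-1/2}(X_t,\sum_{j<t}Z_j)$ converges in law to a pair $(W,W')$ of independent standard Brownian motions. Uniformly over $s<t\le T$,*
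$$F_t+\lambda\sum_{j=s}^{t-1}h_j\le F_s+Y_t-Y_s+2D\,\frac{t-s}T+o_P(1),\tag{17}$$
$$\Big\|\theta_t-\theta_s+\lambda\tau\sum_{j=s}^{t-1}Z_j\Big\|\le Cn\max_{s\le j<t}\alpha_j+o_P(1).\tag{18}$$

*Proof.* By (9), the calculation (10) holds without stopping. This gives the first claim and
$$\frac1T\sum_{t<T}\mathbb E\big(\|u_t\|^2+\|w_t\|^2\big)\le C/n.\tag{19}$$

For the second claim we use the martingale functional central limit theorem [11, Theorem 7.1.4]. For increments with uniformly bounded fourth moments, it suffices that the sum of their conditional covariances up to time $sT$, divided by $T$, converges in probability to $sI$. Given $\mathcal G_t$, with $t\ge1$, the variance of $\xi_t$ is $1-\mu_t^2$, and $T^{-1}\sum_t\mathbb E\mu_t^2\le Cn/T\to0$. Integrating out $Z'_{t-1}$ gives $|\mathbb E[\xi_t|\mathcal G_t,Z_t]|\le\|w_{t-1}\|/(\omega\tau)$. Since $\tau\ge d^{-1/2}$, the covariance of $\xi_t$ with $Z_t$ has norm at most $C\|w_{t-1}\|$. Its time average vanishes by (19).

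Smoothness gives (17) with the last two terms replaced by $\beta\lambda^2\sum_{j=s}^{t-1}(\|u_j\|^2+\tau^2\|Z_j\|^2)$. The first part is $o_P(1)$ by (19) and $\lambda^2T\le C$. The second is at most $2D(t-s)/T+o_P(1)$ by (5) and Doob's inequality.

For (18), we have $\lambda\sum_j\|m_j\|\le Cn\max_j\alpha_j$ by (5) and (8). The martingale $\lambda\sum_j(u_j-m_j)$ has second moment at most $\lambda^2T/B\to0$. ∎

### D.2 Proof of Theorem 5.2

**Sufficiency.** Lemma D.1 gives $\max_t|S_t|=O_P(\sqrt T)$. If $\lambda_\alpha\sqrt T=o(\log n)$, then $\min_t\alpha_t\ge n^{-\eta/2}$ with probability tending to one. On this event, (9) gives $\mathcal E\le Cn^{\eta/2}T^{-1}\sum_th_t$. Lemma A.3 yields the stated rate. Since $\mathcal E\le r^2$, we also get $\mathbb E\,\mathcal E\to0$.

**Necessity.** Suppose that, along a subsequence, $\mathbb E\,\mathcal E\to0$ and $\lambda_\alpha\sqrt T\ge a\log n$ for some $a>0$. Then
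$$\mathbb EY_T^2\le\lambda^2T(1+\tau^2)\,\mathbb E\,\mathcal E\to0 .$$
By (17) and Doob's inequality, with probability tending to one,
$$\max_tF_t\le4D,\qquad\lambda\sum_{t<T}h_t\le4D.\tag{20}$$
In particular, all iterates lie in a fixed sublevel set, of diameter $K_1<\infty$.

Let $q_t=\min\{1,C\Lambda(\|u_t\|^2+\|w_t\|^2)\}$, so that $|\mu_t|\le q_t+q_{t-1}$ by (7). On (20), the bounds (4) and (9) give $\sum_t\mathbb E[q_t|\mathcal F_t]\le Cn$. The martingale $\sum_t(q_t-\mathbb E[q_t|\mathcal F_t])$ has variance at most $\sum_t\mathbb Eq_t\le Cn$. Hence there is a constant $K_2$ such that $\sum_t|\mu_t|\le K_2\sqrt T$ with probability tending to one.

By Lemma D.1 and $\lambda\tau\sqrt T\ge c$, the following holds with probability bounded away from zero:
$$\max_{T/2\le t\le T}X_t<-(K_2+2/a)\sqrt T,\qquad\lambda\tau\Big\|\sum_{T/2\le j<T}Z_j\Big\|>K_1+1 .$$
The first inequality and the drift bound force $\alpha_t\le\alpha_0n^{-2}$ for $t\ge T/2$. By (18), $\|\theta_T-\theta_{\lceil T/2\rceil}\|>K_1$ with probability bounded away from zero. This contradicts (20). ∎

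### D.3 Proof of Theorem 5.3

Since $n=o(\sqrt T)$, Lemma D.1 shows that $S/\sqrt T$ has the same limit $W$ as $X/\sqrt T$. Also, (1) gives $\lambda\tau\sqrt T\to b=\sqrt{2D/(\beta d)}$.

The increments of $Y$ have fourth moments $O(T^{-2})$. Burkholder's inequality gives $\mathbb E|Y_t-Y_s|^4\le C(t-s)^2/T^2$, so $Y$ is tight in $C[0,1]$. By (9) and Lemma A.3, the variables
$$I_n=\frac nT\sum_{t<T}\min\{\alpha_t,1\}\|g_t\|^2$$
are tight as well. By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which the runs can be coupled as follows. Almost surely, the processes above converge uniformly, $I_n$ converges, and the errors in (17) and (18) vanish. Fix such an outcome.

Put $s_*=1-A$. Almost surely, $s_*>0$, $W_1\ne-1/a$, and $-1/a$ is not a local maximum value of $W$. Thus, for every $\varepsilon>0$, there is a nondegenerate compact interval in $(s_*-\varepsilon,s_*)$ on which $W>-1/a$. On the corresponding iterations, $n\min\{\alpha_t,1\}\to\infty$ uniformly. As $I_n$ is bounded, we can choose iterations $t_n$ among them with $g_{t_n}\to0$.

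By convexity, $(L(\theta)-L(\theta^*))/\|\theta-\theta^*\|$ is nondecreasing along rays from $\theta^*$ and is at most $\|\nabla L(\theta)\|$. Since the minimizer is unique, either $\nabla L(\theta)\to0$ or $L(\theta)\to L(\theta^*)$ implies $\theta\to\theta^*$. In particular, $F_{t_n}\to0$.

Let $s'=\min\{1,s_*+\varepsilon\}$. By (17), $\limsup F_{\lfloor s'T\rfloor}$ is at most $4D\varepsilon$ plus the modulus of continuity, at scale $2\varepsilon$, of the limit of $Y$. Therefore
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\|\theta_{\lfloor s'T\rfloor}-\theta^*\|=0 .$$
If $s'<1$, then $W<-1/a$ on $[s',1]$, so $n\alpha_t\to0$ uniformly there. By (18),
$$\theta_T-\theta_{\lfloor s'T\rfloor}\to-b\,(W'_1-W'_{s'}),$$
which also holds trivially when $s'=1$. Letting $\varepsilon\to0$ gives $\theta_T\to\theta^*-b(W'_1-W'_{s_*})$. Since $W'$ is independent of $W$, this limit has the law of $\theta^*+b\sqrt A\,Z$. The law does not depend on the subsequence, which proves the theorem. ∎
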